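\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Coupling-based Outer Bound on the Zero-Error Capacity of the Binary Adder Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\parskip 3pt
\maketitle

\begin{abstract}
Two users of the binary adder channel send binary words, and the receiver must recover both from their sum over the integers. Ordentlich and Shayevitz bounded the zero-error capacity region of this channel using a soft Sauer-Perles-Shelah lemma and the analysis of a channel with a common message. We give a short proof of their theorem that needs neither tool. We apply subadditivity of entropy to two explicit couplings of the codewords, and find that every zero-error codebook pair, of any length, has sum-rate below $1.4723$. An elementary comparison shows that this implies their bound at all rates, with strict inequality. It also improves the sum-rate bound $1.48007$ of Yu.
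\end{abstract}

\section{Introduction}
In each use of the binary adder channel, two senders choose one bit each and the receiver sees the sum of the bits, an element of $\{0,1,2\}$. If a vanishing error probability is tolerated, the achievable rates are given by
\begin{align*}
R_1\leq 1,\qquad R_2\leq 1,\qquad R_1+R_2\leq \tfrac32 .
\end{align*}
Here no errors are tolerated. Nonempty sets $\C_1,\C_2\subseteq\{0,1\}^n$ form a \emph{zero-error codebook pair} if the map $(\bx,\by)\mapsto\bx+\by\in\mathbb{Z}^n$ is injective on $\C_1\times\C_2$. Their rates are $R_j=\frac1n\log|\C_j|$, with $\log$ to base $2$. A point $(R_1,R_2)$ is \emph{admissible} if it lies in the closure of the set of such rate-pairs.

The best constructions have sum-rate about $1.3186$~\cite{mo05,Balogh,Yu}. The upper bound $\frac32$ goes back to Lindstr\"om~\cite{Lindstrom}, and for a long time it was improved only near the corners of the region. At $R_1=1$, Urbanke and Li~\cite{UL98} obtained $R_2<0.4922$, and Ordentlich and Shayevitz~\cite{OS15,OS16} lowered this to just under $0.48$. Austrin, Kaski, Koivisto and Nederlof~\cite{AKKN} then proved $R_2\leq 0.4228+\sqrt{1-R_1}$, which is stronger at the corner but does not imply the bound of~\cite{OS15} away from it. In 2026, Zhang~\cite{Zhang} combined a projection argument with the common-message lemma of~\cite{OS16} to bound the sum-rate by about $1.4884$. Yu~\cite{Yu} iterated the projection and reached $1.48007$, the best earlier sum-rate bound known to us. At $R_1=1$ this is still slightly weaker than~\cite{OS15}.

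Let $h$ be the binary entropy function, let $h^{-1}:[0,1]\to[0,\frac12]$ be its inverse, and put $p\star p=2p(1-p)$. The bound of~\cite{OS15} involves the functions
\begin{align*}
L(\eta)&\triangleq h(\eta)+1-\eta,\\
J(p,\eta)&\triangleq 2h\left(\tfrac{1-t}{2}\right)-\tfrac{1-t^2}{2},
\end{align*}
where
\begin{align}\label{eq:t}
t=\begin{cases}\sqrt{1-2\eta}, & \eta\geq p\star p,\\[4pt]
\dfrac{1-\eta-p\star p}{\sqrt{1-2(p\star p)}}, & \eta<p\star p,\end{cases}
\end{align}
and
\begin{align*}
R_\Sigma(r_0,r_1)\triangleq\max_{h^{-1}(r_1)\leq\eta\leq\frac12}\min\{L(\eta),\,J(h^{-1}(r_1),\eta)+r_0\}.
\end{align*}
Our goal is a simple proof of the following theorem.

\begin{theorem}[Ordentlich and Shayevitz~\cite{OS15}]\label{thm:main}
If $(R_1,R_2)$ is admissible, then
\begin{align*}
R_2<\min_{0\leq\alpha\leq h^{-1}(R_1)}(1-\alpha)\left(R_\Sigma\left(\frac{\alpha}{1-\alpha},\Gamma\right)-\Gamma\right),
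\end{align*}
where $\Gamma=h\left(\frac{h^{-1}(R_1)-\alpha}{1-\alpha}\right)$.
\end{theorem}

We deduce it from a stronger statement that is easier to prove.

\begin{theorem}\label{thm:sum}
Every zero-error codebook pair, of any length $n\geq1$, has $R_1+R_2<1.4723$.
\end{theorem}

The argument in~\cite{OS15} yields Theorem~\ref{thm:main} with $\leq$ in place of $<$. The difference matters: for $\alpha=0$ the strict form says that $R_1+R_2<\frac32$, which remained open until~\cite{Zhang}. We prove the strict form. Apart from the basic properties of entropy, everything we use is proved below.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:sum}}
Fix a zero-error codebook pair of length $n$, and set $R=R_1+R_2$. For $|t|\leq1$ define
\begin{align}
\phi(t)&\triangleq 1-h\left(\tfrac{1-t}{2}\right)\nonumber\\
&=\tfrac12(1+t)\log(1+t)+\tfrac12(1-t)\log(1-t)\nonumber\\
&=\frac{1}{\ln4}\sum_{k\geq1}\frac{t^{2k}}{k(2k-1)}.\label{eq:series}
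\end{align}
The series shows that $\phi(t)/t^2$ increases with $|t|$. As $\phi(1)=1$,
\begin{align}\label{eq:phi}
t^2/\ln 4\leq\phi(t)\leq t^2 .
\end{align}

\subsection{Motivation}
A pair of codewords is determined by its difference as well as by its sum, since $\bx-\by=\bx'-\by'$ is equivalent to $\bx+\by'=\bx'+\by$. This gives the entropy form of a counting bound of van Tilborg~\cite{Tilborg}.

\begin{proposition}\label{prop:tilborg}
Let $(\bX,\bY)$ have any distribution on $\C_1\times\C_2$, and let $\eta=\frac1n\sum_i\Pr(X_i\neq Y_i)$. Then
\begin{align*}
H(\bX,\bY)\leq n\min\{L(\eta),\,L(1-\eta)\}.
\end{align*}
\end{proposition}
\begin{proof}
If a ternary variable takes one of its values with probability $q$, its entropy is at most $L(q)$. Now $X_i+Y_i=1$ exactly when $X_i\neq Y_i$, and $X_i-Y_i=0$ exactly when $X_i=Y_i$. Apply subadditivity to $H(\bX,\bY)=H(\bX+\bY)=H(\bX-\bY)$, and use the concavity of $L$.
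\end{proof}

For independent uniform codewords this gives $R\leq\frac32$, and equality requires $\eta=\frac12$. If we could move $\eta$ away from $\frac12$ by correlating the codewords slightly, the right-hand side would drop to first order. The entropy should drop only to second order, so the bound would improve. In~\cite{UL98,AKKN} a plan of this kind is carried out with isoperimetric inequalities, for $R_1$ close to $1$.

The obstacle is that correlating one coordinate affects the others, and may move their disagreement probabilities the wrong way. This does not happen if one codeword is read from left to right and the other from right to left. Couplings with opposite reading orders were used by Demin for the problem of recovering pairs; we know that work through the account of Sha~\cite[Lemma~4.1]{Sha}. Lemma~\ref{lem:tilt} below is a special case of that construction, written as a Riesz product. What we add is its application to the adder channel, with one coupling for the sum and another for the difference.

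\subsection{Two Couplings}
Let $P$ be the uniform distribution on $\C_1\times\C_2$, and let $\E$ denote expectation under $P$. Define
\begin{align*}
a_i&\triangleq P(X_i=1\mid X_1,\ldots,X_{i-1}),\\
b_i&\triangleq P(Y_i=1\mid Y_{i+1},\ldots,Y_n),\\
Z_i&\triangleq (X_i-a_i)(Y_i-b_i).
\end{align*}
These are functions on $\C_1\times\C_2$, and $|Z_i|<1$ there because each bit that occurs has positive conditional probability. Put
\begin{align*}
P_\pm\triangleq P\cdot\prod_{i=1}^n(1\pm Z_i),\qquad v\triangleq\frac1n\sum_{i=1}^n\E Z_i^2 .
\end{align*}

\begin{lemma}\label{lem:tilt}
$P_+$ and $P_-$ are probability distributions. For each $i$ and each function $f$ of $(X_1,\ldots,X_i,Y_i,\ldots,Y_n)$, their expectations satisfy
\begin{align*}
\E_\pm f=\E[(1\pm Z_i)f].
\end{align*}
\end{lemma}
\begin{proof}
Expand the product, and consider the term $\E[f\prod_{j\in S}Z_j]$ for a nonempty $S\subseteq\{1,\ldots,n\}$. Suppose that $k=\max S>i$. Then every factor except $X_k-a_k$ is a function of $(X_1,\ldots,X_{k-1},\bY)$. Given these variables, $X_k-a_k$ has mean zero, so the term vanishes. If $k=\min S<i$, the same argument applies to $Y_k-b_k$ given $(\bX,Y_{k+1},\ldots,Y_n)$. Only $S=\emptyset$ and $S=\{i\}$ remain, which proves the formula. Taking $f=1$ shows that $P_\pm$ has total mass $1\pm\E Z_i=1$.
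\end{proof}

\begin{corollary}\label{cor:upper}
$R+v+\phi(4v)\leq\frac32$.
\end{corollary}
\begin{proof}
Under $P$, and given $(X_1,\ldots,X_{i-1},Y_{i+1},\ldots,Y_n)$, the bits $X_i$ and $Y_i$ are independent with means $a_i$ and $b_i$. Hence $\E[X_iZ_i]=\E[Y_iZ_i]=0$, and
\begin{align}\label{eq:var}
\E[X_iY_iZ_i]=\E Z_i^2=\E[a_i(1-a_i)b_i(1-b_i)].
\end{align}
Apply Lemma~\ref{lem:tilt} to $f=X_i+Y_i-2X_iY_i$, the indicator of $X_i\neq Y_i$, and average over $i$. If $\eta$ is the average disagreement probability under $P$, then under $P_\pm$ it is $\eta\mp2v$.

Next, apply the lemma to $f=\log(1\pm Z_i)$. Since $P$ gives every pair the mass $2^{-nR}$,
\begin{align*}
H(P_\pm)=nR-\sum_i\E[(1\pm Z_i)\log(1\pm Z_i)].
\end{align*}
Averaging over the two signs and using~\eqref{eq:phi} gives
\begin{align*}
\tfrac12H(P_+)+\tfrac12H(P_-)=nR-\sum_i\E\phi(Z_i)\geq n(R-v).
\end{align*}
Finally, bound $H(P_+)$ and $H(P_-)$ by Proposition~\ref{prop:tilborg}. By the concavity of $L$, the unknown $\eta$ cancels:
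\begin{align*}
R-v&\leq\tfrac12L(1-\eta+2v)+\tfrac12L(\eta+2v)\\
&\leq L\left(\tfrac12+2v\right)=\tfrac32-2v-\phi(4v).
\end{align*}
This is the claim.
\end{proof}

\subsection{A Lower Bound on the Variance}
When $R>1$, the two codewords must often be unpredictable at the same coordinate, so $v$ cannot be small. To pass from entropy to variance we use a known one-variable inequality. For completeness it is proved in Section~\ref{sec:topsoe}.

\begin{lemma}[Tops{\o}e~\cite{Topsoe}]\label{lem:topsoe}
For $0\leq p\leq1$, $\;4p(1-p)\geq h(p)^{\ln4}$.
\end{lemma}

\begin{corollary}\label{cor:lower}
If $R\geq1$, then $16v\geq(R-1)^{\ln4}$.
\end{corollary}
\begin{proof}
By~\eqref{eq:var}, Lemma~\ref{lem:topsoe} and Jensen's inequality,
\begin{align*}
16v\geq\Big(\frac1n\sum_i\E[h(a_i)h(b_i)]\Big)^{\ln4}.
\end{align*}
Since $h$ takes values in $[0,1]$, we have $h(a_i)h(b_i)\geq h(a_i)+h(b_i)-1$. The chain rule gives $\sum_i\E h(a_i)=nR_1$ and $\sum_i\E h(b_i)=nR_2$, so the average above is at least $R-1$.
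\end{proof}

\subsection{Putting it Together}
Suppose that $R\geq1.4723$. As $0.4723^{\ln4}=0.35348\ldots$, Corollary~\ref{cor:lower} gives $v>0.02209$. Then $\phi(4v)\geq16v^2/\ln4>0.00563$ by~\eqref{eq:phi}. Hence
\begin{align*}
R+v+\phi(4v)>1.50002,
\end{align*}
contrary to Corollary~\ref{cor:upper}. This proves Theorem~\ref{thm:sum}.

Passing to the closure, every admissible pair has $R_2\leq1.4723-R_1$. Theorem~\ref{thm:main} now follows from the next lemma, which concerns only the explicit functions in its statement.

\begin{lemma}\label{lem:compare}
For $0\leq R_1\leq1$ and $0\leq\alpha\leq h^{-1}(R_1)$,
\begin{align*}
R_1+(1-\alpha)\left(R_\Sigma\left(\frac{\alpha}{1-\alpha},\Gamma\right)-\Gamma\right)\geq1.4725 .
\end{align*}
\end{lemma}

\section{Proof of Lemma \ref{lem:compare}}
Denote the left-hand side by $B$, and put
\begin{align*}
q=h^{-1}(R_1),\qquad p=\frac{q-\alpha}{1-\alpha},\qquad r=\frac{\alpha}{1-\alpha}.
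\end{align*}
Then $0\leq r\leq1$, $\;0\leq p\leq\min\{q,\frac{1-r}{2}\}$ and $h^{-1}(\Gamma)=p$.

For fixed $\alpha$, the derivative of $h(q)-(1-\alpha)h(p)$ with respect to $q$ is $h'(q)-h'(p)\leq0$. The minimum is therefore at $q=\frac12$, where $p=\frac{1-r}{2}$. Thus
\begin{align}\label{eq:first}
R_1-(1-\alpha)\Gamma\geq(1-\alpha)(r+\phi(r)).
\end{align}

Since $R_\Sigma$ is a maximum, one value of $\eta$ suffices to bound it from below. Take
\begin{align*}
\sigma=\min\{3r,\tfrac12\},\qquad\eta=\tfrac12(1-r\sigma).
\end{align*}
This choice is allowed, because $p\leq\frac{1-r}{2}\leq\eta\leq\frac12$. Write $s=1-2p\geq r$, so that $s^2=1-2(p\star p)$. The number $t$ in~\eqref{eq:t} is $\sqrt{r\sigma}$ if $r\sigma\leq s^2$, and is $\frac12(s+r\sigma/s)$ otherwise. In both cases
\begin{align*}
0\leq t\leq\tfrac12(r+\sigma)\leq\tfrac34 .
\end{align*}
In the first case this is the AM--GM inequality. In the second it holds because $0<r\leq s<\sqrt{r\sigma}$, and $x+r\sigma/x$ decreases on $(0,\sqrt{r\sigma}]$.

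We have $\phi(\frac34)=\frac78\log7-2<0.4565<\frac{13}{16}(\frac34)^2$. As $\phi(t)/t^2$ is increasing, $\phi(t)\leq\frac{13}{16}t^2$. Therefore
\begin{align*}
J(p,\eta)=\tfrac32-2\phi(t)+\tfrac12t^2\geq\tfrac32-\tfrac98t^2\geq\tfrac32-\tfrac9{32}(r+\sigma)^2 .
\end{align*}
The quantity $r-\frac9{32}(r+\sigma)^2-\frac12r\sigma$ equals $r(1-6r)$ for $r\leq\frac16$, and $\frac3{128}(6r-1)(3-2r)$ for $r\geq\frac16$. It is thus nonnegative, and $J(p,\eta)+r\geq\frac32+\frac12r\sigma$. Also $L(\eta)=\frac32+\frac12r\sigma-\phi(r\sigma)$, so
\begin{align}\label{eq:second}
R_\Sigma(r,\Gamma)\geq\tfrac32+\tfrac12r\sigma-\phi(r\sigma).
\end{align}

Since $\sigma\leq\frac12$, we have $\phi(r)-\phi(r\sigma)\geq\frac34\phi(r)\geq0.54r^2$ by~\eqref{eq:series} and~\eqref{eq:phi}. Combining~\eqref{eq:first} and~\eqref{eq:second}, with $1-\alpha=1/(1+r)$, gives
\begin{align*}
(1+r)(B-1.4725)\geq0.0275-0.4725r+\tfrac12r\sigma+0.54r^2 .
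\end{align*}
According as $\sigma=3r$ or $\sigma=\frac12$, the right-hand side is
\begin{align*}
&2.04r^2-0.4725r+0.0275\qquad\text{or}\\
&0.54r^2-0.2225r+0.0275 .
\end{align*}
Both quadratics are positive everywhere, since $0.4725^2<0.2244$ and $0.2225^2<0.0594$ show that their discriminants are negative. \rule{0.5em}{0.5em}

\section{Proof of Lemma \ref{lem:topsoe}}\label{sec:topsoe}
Let $\kappa=1/\ln4\in(\frac23,\frac45)$ and $u=(1-2p)^2$. The claim is that $\phi(\sqrt u)\geq1-(1-u)^\kappa$. Write the two sides as $\sum_{k\geq1}c_ku^k$ and $\sum_{k\geq1}d_ku^k$. The coefficients are positive, each sequence sums to $1$, and $c_1=d_1=\kappa$. Moreover,
\begin{align*}
\frac{c_{k+1}}{c_k}=\frac{k-\frac{2k}{2k+1}}{k+1},\qquad\frac{d_{k+1}}{d_k}=\frac{k-\kappa}{k+1}.
\end{align*}
So $c_k/d_k$ increases from $k=1$ to $k=2$ and decreases afterwards. The sums being equal, there is an $m$ with $c_k\geq d_k$ for $k\leq m$ and $c_k\leq d_k$ for $k>m$. Hence
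\begin{align*}
\sum_k(c_k-d_k)u^k\geq u^m\sum_k(c_k-d_k)=0 .\quad\rule{0.5em}{0.5em}
\end{align*}

\section{Discussion}
The proofs in~\cite{OS15,Zhang,Yu} correlate the codewords by requiring them to disagree on a selected set of coordinates. They must then find a good set and analyze the common-message problem left on the other coordinates. The distributions $P_\pm$ instead correlate all coordinates weakly, and Lemma~\ref{lem:tilt} gives their entropies and disagreement probabilities exactly. No shattering, pruning of codebooks or large-$n$ estimate is needed.

We chose the factors $1\pm Z_i$ for simplicity, and do not expect the constant $1.4723$ to be the limit of the method. Very near $R_1=1$ the bound of~\cite{AKKN} remains stronger than Theorem~\ref{thm:sum}. The zero-error sum-capacity itself is still unknown; it lies between $1.3186$ and $1.4723$.

\end{document}
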